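# CONSTRUCTIVE METRIC REGULARITY: THE ORACLE COMPLEXITY OF UNDERDETERMINED EQUATIONS WITH CONDITION NUMBER CLOSE TO ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\colon\mathbb R^n\to\mathbb R^m$ have regularity modulus at most $1$ and Lipschitz modulus at most $1+\varepsilon$ everywhere, and let $\|f(0)\|=1$. The residual can then be halved within distance $1/2$ of the origin. We estimate how many local queries in the ball of radius $R>1$ are needed to halve it within distance $R/2$. Put $\rho=\min\{R-1,1\}$, and assume that $m\le n/2$ and that $\varepsilon/\rho$ is below an absolute constant. Up to logarithmic additive terms, the logarithm of the complexity is $n\exp(-\Theta(\sqrt{\rho/\varepsilon}))$ for randomized algorithms and $\Theta(n\varepsilon/\rho)$ for deterministic ones. Thus a single smooth equation is exponentially hard at every fixed condition number above one. For $1/n\le\varepsilon\le c/\log^2n$, the best regularity constant attainable with polynomially many randomized queries is $1+\Theta(\varepsilon\log^2n)$. For $\varepsilon\ge C/\log^2n$, not even $e^n$ is attainable. These two conclusions persist under a singly exponential bound on second derivatives.

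**Keywords.** Variational analysis and optimization, metric regularity, hemiregularity, relative condition number, oracle complexity, randomized algorithms

## 1 Introduction

This paper concerns the computational content of *metric regularity* for equations

$$f(x)=0,\qquad f\colon\mathbb R^n\to\mathbb R^m, \tag{1.1}$$

and, through them, for *parametric variational systems*

$$0\in f(x,y)+Q(y). \tag{1.2}$$

The analysis of (1.2) by Aragón Artacho and Mordukhovich [1] repeatedly uses one estimate: if the base mapping is metrically regular in $x$ with constant $\kappa$, then a solution lies within $\kappa$ times the residual. They also define the *relative condition number* of a mapping as the product of its regularity and Lipschitz moduli, and they point to Renegar [15], where condition numbers govern the cost of algorithms. We ask whether this number plays the same role here. Can the promised solution be found, and with which constant in place of $\kappa$?

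Normalize the moduli and denote by $\mathcal F(n,m,\varepsilon)$ the class of mappings in (1.1) such that

$$\operatorname{reg}f(x)\le1\ \text{ and }\ \operatorname{lip}f(x)\le1+\varepsilon\ \text{ for all }x\in\mathbb R^n,\qquad\|f(0)\|=1. \tag{1.3}$$

For smooth $f$, the two inequalities say that the $m$ singular values of every Jacobian lie in $[1,1+\varepsilon]$. Given $R>1$, consider the problem

$$\text{find }x\text{ with }\ \|f(x)\|\le1/2\ \text{ and }\ \|x\|\le R/2. \tag{1.4}$$

It is solvable even for $R=1$. Iterating it yields a solution of (1.1) of norm at most $R$, so $R$ is the regularity constant that an algorithm delivers. Let $T_{\rm rand}$ and $T_{\rm det}$ be the numbers of local queries in the ball of radius $R$ that randomized and deterministic algorithms need for (1.4), and put

$$\rho:=\min\{R-1,1\}.$$

Our main result, Theorem 6.1, gives absolute constants $c,C>0$ such that, for $m\le n/2$ and $\varepsilon\le c\rho$,

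$$c\exp\big(ne^{-C\sqrt{\rho/\varepsilon}}\big)-C\log\frac{2R}{\rho}\ \le\ T_{\rm rand}\ \le\ \frac{C}{\rho^2}\exp\big(ne^{-c\sqrt{\rho/\varepsilon}}\big), \tag{1.5}$$

$$\exp(cn\varepsilon/\rho)-3\ \le\ T_{\rm det}\ \le\ \frac{Cn^3}{\rho^2}\exp(Cn\varepsilon/\rho). \tag{1.6}$$

So no fixed condition number above one makes (1.4) tractable. The transition occurs at $\varepsilon$ of order $1/\log^2n$. At $\varepsilon=c/\log^2n$ and $R=2$, a *bounded* number of randomized queries suffices, while deterministic algorithms need $\exp(\Omega(n/\log^2n))$.

We use the oracle model of Nemirovski and Yudin [14]. Exponential lower bounds for equations without regularity are classical [8]. The closest result known to us is due to Kornowski, Padmanabhan and Shamir [12], building on [13]. They prove that it is exponentially hard, even with unrestricted queries, to minimize a $1$-Lipschitz function whose subgradients have norm at least $1/100$ away from its minimizers. That is a one-sided condition with a large ratio of constants. In (1.3) regularity holds everywhere and in all directions, and the ratio may tend to one.

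Yudin and Gasnikov [17] give lower bounds for Gauss–Newton-type methods on smooth systems. Su, Zhang and Zhao [16] obtain an exponential bound for stationarity problems on a ball with uniformly nondegenerate Hessians, where a solution is promised to exist. A gap between deterministic and randomized algorithms for Goldstein stationarity appears in [10].

Several of our tools have known sources. Lipschitz functions are nearly affine near segments of almost maximal slope; see [2], where mappings that are globally Lipschitzian and metrically regular are studied as Lipschitz quotients. Gradient sampling goes back to [5]. Slow logarithmic spirals occur in [9], and a factor $\log n$ in the linear approximation of near-isometries occurs in [11]. Hiding a direction by concentration of measure, and releasing one random parameter per query, are standard devices [6, 13, 14]. The main new ingredient is the function of Proposition 5.1. Its gradient has almost unit length everywhere, yet its value at any given point of a large ball is very likely to be extremely small.

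Section 2 fixes the model. Section 3 proves the upper bounds. Section 4 constructs a function that exchanges two variables while almost preserving the length of the gradient, and derives the deterministic lower bound. Section 5 treats randomized algorithms. Section 6 draws the conclusions for (1.1) and (1.2).

All norms are Euclidean, $\mathbb B$ is the closed unit ball, and $L:=1+\varepsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line. In Sections 3–5 we assume $0<\varepsilon\le1$.

## 2 Background material

A mapping $f$ is *metrically regular* around $\bar x$ with constant $\kappa$ if

$$d\big(x,f^{-1}(z)\big)\le\kappa\|z-f(x)\|\quad\text{for all }(x,z)\text{ near }(\bar x,f(\bar x)).$$

The infimum of such $\kappa$ is $\operatorname{reg}f(\bar x)$. The same estimate at the single point $x=\bar x$ is the *hemiregularity* of [1], and (1.4) is its constructive form. The infimum of the Lipschitz constants of $f$ on neighborhoods of $\bar x$ is $\operatorname{lip}f(\bar x)$. For $f\in C^1$, these moduli are the reciprocal of the $m$th singular value of $\nabla f(\bar x)$ and its largest singular value, respectively [7].

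We need the following standard global form of (1.3).

**Lemma 2.1 (global regularity).** *Every $f\in\mathcal F(n,m,\varepsilon)$ is $L$-Lipschitz. For all $x$ and $z$ there is $x'$ with $f(x')=z$ and $\|x'-x\|\le\|z-f(x)\|$.*

**Proof.** The first assertion follows by subdividing segments. For $\lambda>1$, let $x'$ minimize the coercive function $\lambda\|f(\cdot)-z\|+\|\cdot-x\|$. If $f(x')\ne z$, regularity with a constant $\kappa\in(1,\lambda)$ lets us move $f(x')$ a small distance $t$ toward $z$ while moving $x'$ by at most $\kappa t$. This contradicts minimality. Hence $f(x')=z$ and $\|x'-x\|\le\lambda\|f(x)-z\|$. Now let $\lambda\downarrow1$ and use compactness. △

**Definition 2.2 (oracle complexity).** A *query* at $x$ returns the germ of $f$ at $x$, and hence all derivatives that exist there. An algorithm knows $n,m,\varepsilon,R$, makes adaptively chosen queries in $R\mathbb B$, and outputs a point. All its rules are assumed measurable. Then $T_{\rm det}$ is the least number of queries with which a deterministic algorithm solves (1.4) for every $f\in\mathcal F(n,m,\varepsilon)$. The number $T_{\rm rand}$ is defined likewise for randomized algorithms that succeed on every such $f$ with probability at least $2/3$.

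Our upper bounds use only values and Jacobians. We also use three standard probabilistic facts; see, e.g., [4].

**(P1)** The mean of $d$ independent centered random variables with values in $[-1,1]$ has modulus at least $t$ with probability at most $2e^{-dt^2/2}$.

**(P2)** If $w$ is uniform on the unit sphere of $\mathbb R^n$ and $\|v\|=1$, then
$$ce^{-Cnt^2}\le\mathbb P\{\langle w,v\rangle\ge t\}\le e^{-nt^2/2}\quad\text{for }0\le t\le1/2.$$

**(P3)** If $Z$ is a standard Gaussian vector, then $\mathbb P\{Z\in E\}\ge e^{-\|h\|^2}\,\mathbb P\{Z+h\in E\}^2$ for every vector $h$ and Borel set $E$. This is the Cauchy–Schwarz inequality applied to the ratio of the two densities.

## 3 Ascent vectors and upper complexity bounds

Fix $f\in\mathcal F(n,m,\varepsilon)$ and a unit vector $y\in\mathbb R^m$, and put $\varphi:=\langle y,f\rangle$. For $r>0$ and $\gamma\ge0$, call $u\in\mathbb B$ a *$\gamma$-ascent vector at $(x,r)$* if

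$$\varphi(x+ru)\ge\varphi(x)+(1-\gamma)r.$$

By Lemma 2.1, a $0$-ascent vector exists at every $(x,r)$, and its norm is at least $1/L\ge1-\varepsilon$. There is also $d\in\mathbb B$ with $\varphi(x-rd)=\varphi(x)-r$. Having both directions available forces ascent vectors to turn slowly as the scale changes.

**Lemma 3.1 (stability of ascent vectors).** *The following assertions hold:*

(i) *If $u$ and $u'$ are $\gamma$-ascent vectors at $(x,r)$ and $(x,r')$, where $r/4\le r'\le r$, then $\|u-u'\|\le8\sqrt{\gamma+\varepsilon}$.*

(ii) *Let $e$ be a $0$-ascent vector at $(x,4r)$, and let $b\ge\sqrt\varepsilon$. If*
$$|\tau|\le1,\qquad\|z\|\le b,\qquad1-\varepsilon\le\|u\|\le1,\qquad\|u-e\|\le b,$$
*then $u$ is a $120b^2$-ascent vector at $\big(x+r(\tau e+z),r\big)$.*

**Proof.** In (i) we may assume $\gamma\le1$. Take $d\in\mathbb B$ with $\varphi(x-rd)=\varphi(x)-r$. The Lipschitz property gives

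$$\frac{(1-\gamma)^2}{L^2}(r+r')^2\le\|r'u'+rd\|^2\le(r+r')^2-rr'\|u'-d\|^2.$$

Since $(r+r')^2\le\frac{25}4rr'$ and $1-(1-\gamma)^2/L^2\le2(\gamma+\varepsilon)$, we get

$$\|u'-d\|\le4\sqrt{\gamma+\varepsilon}. \tag{3.1}$$

The same holds for $u$, which proves (i).

In (ii), normalize $x=0$, $r=1$ and $\varphi(0)=0$. Take $d\in\mathbb B$ with $\varphi(-4d)=-4$, so that $\|d-e\|\le4b$ by (3.1). Put $p:=\tau e+z$. Comparing $p+u$ with $4e$, and $p$ with $-4d$, gives

$$\varphi(p+u)-\varphi(p)\ge8-L\big(\|(3-\tau)e-z_1\|+\|(4+\tau)e+z_2\|\big),$$

where $z_1:=z+u-e$ and $z_2:=z+4(d-e)$. For $s>0$ we have

$$\|se+w\|\le s+\langle e,w\rangle+\frac{\|w\|^2}{2s}. \tag{3.2}$$

Hence the sum of the two norms is at most

$$7+\langle e,e-u\rangle+4\langle e,d-e\rangle+\frac{(2b)^2}4+\frac{(17b)^2}6.$$

Here $2\langle e,e-u\rangle=\|e-u\|^2+\|e\|^2-\|u\|^2\le3b^2$ and $\langle e,d-e\rangle\le\|e\|(1-\|e\|)\le b^2$. So the sum is at most $7+55b^2$. Finally, $8-L(7+55b^2)\ge1-120b^2$. △

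The next two propositions find ascent vectors at $(0,1)$. By translation and scaling they apply at any $(x,r)$.

**Proposition 3.2 (ascent vectors by gradient sampling).** *Let $0<\gamma\le1$ and $\varepsilon\le c\gamma$. A randomized algorithm querying in $2\mathbb B$ finds a $\gamma$-ascent vector at $(0,1)$ with an expected number of queries at most*
$$C\log(2/\gamma)\exp\big(Cne^{-c\sqrt{\gamma/\varepsilon}}\big).$$

**Proof.** The vector $0$ is a $1$-ascent vector. It therefore suffices to turn a $\beta^2$-ascent vector $u$, where $\sqrt\gamma\le\beta\le1$, into a $\beta^2/4$-ascent vector at expected cost $C\exp(Cne^{-c\beta/\sqrt\varepsilon})$.

Let $\lambda\le1/4$ be a small absolute constant, chosen below, and assume $\sqrt\varepsilon\le\lambda\beta$. Until $\lambda$ is chosen, the constants $C$ do not depend on it. Draw a standard Gaussian vector $(Z,Z_0)\in\mathbb R^n\times\mathbb R$ and put

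$$X:=\lambda\big(\beta Z/\sqrt n+Z_0u\big).$$

Let $E$ be the set of $x\in2\mathbb B$ at which $f$ is differentiable, $\nabla\varphi(x)\ne0$, and $\nabla\varphi(x)/\|\nabla\varphi(x)\|$ is a $\beta^2/4$-ascent vector at $(0,1)$. Once $\varphi(0)$ is known, two queries decide whether $X\in E$. The algorithm draws samples until this happens, so we must bound $\mathbb P\{X\in E\}$ from below.

Fix a $0$-ascent vector $e$ at $(0,4)$. Lemma 3.1(i) gives $\|u-e\|\le12\beta$. With probability at least $1/2$ we have $\|Z\|\le2\sqrt n$ and $|Z_0|\le2$. On this event,

$$\|X\|\le1\quad\text{and}\quad\|X-\lambda Z_0e\|\le26\lambda\beta,$$

so $e$ is a $C\lambda^2\beta^2$-ascent vector at $(X,1)$ by Lemma 3.1(ii).

Let $e_j$ be a $0$-ascent vector at $(X,2^{-j})$. By Lemma 3.1(i),

$$\|e_0-e\|\le C\lambda\beta\quad\text{and}\quad\|e_{j+1}-e_j\|\le8\sqrt\varepsilon.$$

Put $k:=\lfloor\lambda\beta/\sqrt\varepsilon\rfloor$ and $\eta:=2^{-k-2}$. Then $\|e_k-e\|\le C\lambda\beta$. Lemma 3.1(ii), applied to $e_k$, shows that $e$ is a $C\lambda^2\beta^2$-ascent vector at $(X,\eta)$.

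Since $X$ has a density, Rademacher's and Fubini's theorems give, almost surely on our event,

$$\int_0^1\langle\nabla\varphi(X+t\eta e),e\rangle\,dt\ge1-C\lambda^2\beta^2.$$

The integrand is at most $L$, so it is at least $L-C\lambda^2\beta^2$ for a set of $t$ of measure at least $1/2$. For these $t$, the normalized gradient lies within $C\lambda\beta$ of $e$. By Lemma 3.1(ii) it is a $C\lambda^2\beta^2$-ascent vector at $(0,1)$. Choose $\lambda$ with $C\lambda^2\le1/4$ for all constants so far. Then some fixed $t\in[0,1]$ satisfies

$$\mathbb P\{X+t\eta e\in E\}\ge1/4.$$

Adding $t\eta e$ to $X$ amounts to shifting $(Z,Z_0)$ by

$$h:=\frac{t\eta}\lambda\Big(\frac{\sqrt n\,(e-u)}\beta,\,1\Big),\qquad\|h\|^2\le\frac{145\,n\eta^2}{\lambda^2}\le Cne^{-\lambda\beta/\sqrt\varepsilon}.$$

By (P3), $\mathbb P\{X\in E\}\ge\frac1{16}\exp(-Cne^{-\lambda\beta/\sqrt\varepsilon})$, as required. △

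**Proposition 3.3 (ascent vectors by direct search).** *Let $0<\gamma\le1$ and $\varepsilon\le c\gamma$. A deterministic algorithm finds a $\gamma$-ascent vector at $(0,1)$ from at most $Cn^3\gamma^{-1}\exp(Cn\varepsilon/\gamma)$ values of $\varphi$ in $5\mathbb B$.*

**Proof.** Put $b^2:=\gamma/1920$ and $s^2:=\max\{32\varepsilon/b^2,1/(16n)\}$. For small $c$ we have $s\le1/4$ and $b\ge\sqrt\varepsilon$.

There is a set $W$ of at most $Cn^2e^{Cns^2}$ unit vectors such that $\max_{w\in W}\langle w,v\rangle\ge s\|v\|$ for all $v$. Indeed, the unit sphere has an $s$-net of at most $(3/s)^n$ points. By (P2) and the union bound, a random set of the stated size has, with positive probability, an element with inner product at least $2s$ with each net point.

Define $\Psi(x):=\varphi(x)-\varphi(0)-\|x\|^2/2$. Start at $x=0$. As long as some step $z=(sb/2)w$ with $w\in W$ increases $\Psi$ by at least $s^2b^2/8$, take it. We have $\Psi\le2$, and $\Psi(x)\ge0$ implies $\|x\|\le4$. So the search stays in $5\mathbb B$ and stops after at most $Cn/\gamma$ steps.

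Let $x$ be the last iterate and $e$ a $0$-ascent vector at $(x,4)$. From $\varphi(x+z)\ge\varphi(x)+4-L\|4e-z\|$ and (3.2) we obtain

$$\Psi(x+z)\ge\Psi(x)-4\varepsilon+\langle Le-x,z\rangle-\|z\|^2.$$

If $\|Le-x\|\ge b$, some allowed step gains at least $s^2b^2/4-4\varepsilon\ge s^2b^2/8$, which is impossible. Hence $\|Le-x\|<b$. It follows that $\|e-x\|\le2b$, that $x\ne0$, and that $u:=x/\|x\|$ satisfies $\|u-e\|\le4b$. Lemma 3.1(ii) with $\tau=-1$ and $z=e-x$ shows that $u$ is a $1920b^2$-ascent vector at $(0,1)$. △

**Theorem 3.4 (upper complexity bounds).** *If $m\le n$ and $\varepsilon\le c\rho$, then the upper estimates in (1.5) and (1.6) hold. The one in (1.5) also bounds the expected cost of an algorithm that solves (1.4) almost surely.*

**Proof.** Put $\gamma=r:=\rho/20$ and start at $x=0$. While $\|f(x)\|>1/2$, take $y:=-f(x)/\|f(x)\|$, find a $\gamma$-ascent vector $u$ for $\langle y,f\rangle$ at $(x,r)$, and move to $x+ru$. Then

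$$\|f(x+ru)\|^2\le\|f(x)\|^2-2(1-\gamma)r\|f(x)\|+4r^2,$$

so the residual drops by at least $(1-\gamma-4r)r=(1-\rho/4)r$. The number $J$ of steps therefore satisfies

$$Jr\le\frac1{2(1-\rho/4)}+r\le\frac{1+\rho}2\le\frac R2.$$

Thus $J\le20/\rho$, the last iterate solves (1.4), and all queries lie in $(R/2+5r)\mathbb B\subset R\mathbb B$.

Now apply Propositions 3.2 and 3.3. Since $\rho/\varepsilon$ is large, the factor $C$ inside the exponential of Proposition 3.2 can be absorbed by decreasing $c$. Markov's inequality turns the expected cost into a bound on $T_{\rm rand}$. △

## 4 Spiral gates and the deterministic lower bound

The next lemma gives a function of $(a,b)$ that equals $b$ near the origin and $a$ far away. Its gradient turns at a rate of order $\theta$ per unit of logarithmic scale, while its length differs from one by only $O(\theta^2)$. This quadratic gain produces the square root in (1.5). A third variable switches the exchange off.

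**Lemma 4.1 (spiral gate).** *Let $0<\theta\le1/10$ and $K:=e^{3/\theta}$. There is a $C^\infty$ function $G=G_\theta(a,b,A)$ on $\mathbb R^3$ with the following properties:*

(i) *$G=b$ if $|a|\le1$, $|b|\le1$ and $A\le1$.*

(ii) *$G=a$ if $a^2+b^2\ge K^2$ or $A\ge2$.*

(iii) *Everywhere, $|G|\le\sqrt{a^2+b^2}$, $|\partial_AG|\le K$, $\|\nabla^2G\|\le K^C$, and*
$$1-\theta^2\le\sqrt{(\partial_aG)^2+(\partial_bG)^2}\le1+3\theta^2.$$

**Proof.** Fix smooth nonincreasing functions $\sigma$ and $\chi$ such that

- $\sigma=\pi/2$ on $(-\infty,0]$, $\sigma=0$ on $[2,\infty)$, and $|\sigma'|\le1$;
- $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$.

For $p=(a,b)$ and $\alpha\in\mathbb R$ put

$$\xi:=a\cos\alpha+b\sin\alpha,\qquad\zeta:=-a\sin\alpha+b\cos\alpha,\qquad\nu:=\sqrt{\theta^2\xi^2+\zeta^2},$$

$$H(p,A,\alpha):=\chi(A)\,\sigma\big(\theta(\log\nu-1)\big).$$

With $H:=\chi(A)\pi/2$ at $p=0$, this function is smooth. Since $\partial_\alpha\xi=\zeta$, $\partial_\alpha\zeta=-\xi$ and $2\theta|\xi\zeta|\le\nu^2$, we have

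$$|\partial_\alpha H|\le\theta(1-\theta^2)|\xi\zeta|/\nu^2\le1/2.$$

Hence the equation $\alpha=H(p,A,\alpha)$ has a unique solution $\alpha(p,A)$, and it is smooth. Define $G:=\xi$ at this value of $\alpha$.

We have $\theta\|p\|\le\nu\le\|p\|$ and $\theta K\ge e^{1+2/\theta}$. Thus $\alpha=\pi/2$ in case (i) and $\alpha=0$ in case (ii). Clearly $|G|\le\|p\|$.

Work in the orthonormal frame in which $p$ has coordinates $(\xi,\zeta)$. For $p\ne0$, implicit differentiation gives $\nabla_p\alpha=\mu(\theta^2\xi,\zeta)/\nu^2$ with $|\mu|\le2\theta$. Therefore

$$\nabla_pG=(1,0)+\zeta\nabla_p\alpha=\Big(1+\frac{\mu\theta^2\xi\zeta}{\nu^2},\ \frac{\mu\zeta^2}{\nu^2}\Big).$$

The first component is within $\theta^2$ of one, and the second has modulus at most $2\theta$. This gives the bounds on $\|\nabla_pG\|$.

Next, $\partial_AG=\zeta\,\partial_A\alpha$, where $|\partial_A\alpha|\le2\pi$ and $\partial_A\alpha=0$ if $\nu\ge\theta K$. So $|\partial_AG|\le2\pi\theta K\le K$.

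Finally, $G$ is linear for $\|p\|\ge K$. For $\|p\|\le K$, the derivatives of $H$ of order at most two are bounded by $K^C$, because $H$ does not depend on $\nu$ when $\nu\le1$. A second implicit differentiation bounds $\nabla^2G$. △

In the rest of this section and in Section 5, assume $\varepsilon\le\rho/4$ and $n-m\ge2$, and put

$$N:=n-m,\qquad\theta:=\sqrt{\varepsilon/(45\rho)},\qquad K:=e^{3/\theta},\qquad\Lambda:=K^2. \tag{4.1}$$

Call $\varphi\in C^\infty(\mathbb R^N)$ *admissible* if $\big|\|\nabla\varphi\|-1\big|\le9\theta^2$ everywhere.

**Lemma 4.2 (reduction to one function).** *Let $\varphi$ be admissible, and let $w:=\sqrt{\rho(2-\rho)}/(1-9\theta^2)$. Then*
$$f(s,x,x'):=\big(1-(1-\rho)s-w(\varphi(x)-\varphi(0)),\ x'\big),\qquad(s,x,x')\in\mathbb R\times\mathbb R^N\times\mathbb R^{m-1},$$
*belongs to $\mathcal F(n,m,\varepsilon)$. Every solution $(s,x,x')$ of (1.4) satisfies $\varphi(x)-\varphi(0)>\rho^2/4$.*

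**Proof.** Put $\delta:=9\theta^2=\varepsilon/(5\rho)\le1/20$. The rows of $\nabla f$ are orthogonal, and all but the first are unit vectors. The squared norm of the first lies between $1$ and

$$1+\rho(2-\rho)\frac{4\delta}{(1-\delta)^2}\le1+10\rho\delta\le L^2.$$

So (1.3) holds. Since $(1-\rho)R=1-\rho^2$, a solution of (1.4) satisfies $w(\varphi(x)-\varphi(0))\ge\rho^2/2$. It remains to note that $w<2$. △

Run an algorithm with $T-2$ queries on this $f$, and project its points to $\mathbb R^N$. Adding the origin at the beginning and the output at the end gives points $x_1=0,x_2,\dots,x_T$, which we may assume lie in $R\mathbb B$. Each is chosen from the germs of $\varphi$ at the preceding points. We call this a *search of length $T$*. By Lemma 4.2, the algorithm fails whenever

$$|\varphi(x_t)|\le\rho^2/8\quad\text{for }t=1,\dots,T. \tag{4.2}$$

**Theorem 4.3 (deterministic lower bound).** *If $\varepsilon\le\rho/4$ and $N\ge2$, then*
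$$T_{\rm det}\ge\exp\Big(\frac{(N-1)\varepsilon}{180\rho}\Big)-3.$$
*This holds already for the $C^\infty$ mappings in $\mathcal F(n,m,\varepsilon)$.*

**Proof.** Consider a deterministic search of length $T\le e^{(N-1)\theta^2/4}$. Fix a unit vector $v$, and answer each query $x_t$ with the germ of $\langle v,\cdot-x_t\rangle$. It suffices to construct an admissible function with these germs, since (4.2) then holds. We may discard repeated points.

By (P2) in $v^\perp$ and the union bound, there is a unit vector $e\perp v$ with

$$|\langle e,x_i-x_j\rangle|\le\theta\|x_i-x_j\|\quad\text{for all }i,j.$$

Let $P$ be the orthogonal projection onto $e^\perp$. The assignment $Px_i\mapsto\langle e,x_i\rangle$ is well defined and has Lipschitz constant less than $2\theta$. Extend it by constants to sufficiently small balls, then to $e^\perp$ with Lipschitz constant $2\theta$, and mollify. We obtain a smooth $2\theta$-Lipschitz function $\ell$ equal to $\langle e,x_i\rangle$ near $Px_i$.

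The function $g(x):=\langle e,x\rangle-\ell(Px)$ satisfies $1\le\|\nabla g\|\le1+2\theta^2$. For small $s>0$, the balls $x_i+2s\mathbb B$ are disjoint and $g=\langle e,\cdot-x_i\rangle$ on them. Put $\varphi:=g$ outside these balls, and on the $i$th ball put

$$\varphi(x):=r\,G\Big(\frac{\langle e,x-x_i\rangle}r,\frac{\langle v,x-x_i\rangle}r,\frac{\|x-x_i\|^2}{s^2}\Big),\qquad r:=\frac{\theta^2s}{4K}.$$

By Lemma 4.1, $\varphi$ is smooth and has the required germs. The third argument contributes at most $4rK/s=\theta^2$ to the gradient. Since $e\perp v$, the function $\varphi$ is admissible. △

## 5 Lower bounds for randomized algorithms

Against a randomized algorithm, the function must be fixed before the queries are known. We start from a linear function. Near its zero set we exchange it for a random oscillating function that is small at most points. We then repeat the operation on finer scales.

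**Proposition 5.1 (random functions with hidden scales).** *Let $d,M\ge1$ be integers, and put*
$$r_k:=4R\Lambda^{1-k},\qquad p:=4\exp\big(-d/(16\Lambda^4)\big).$$
*There are independent random vectors $\omega_1,\dots,\omega_M$ and random $C^\infty$ functions $\varphi,\varphi^{[1]},\dots,\varphi^{[M]}$ on $\mathbb R^{2d}$ with the following properties:*

(i) *For every realization, $1-3\theta^2\le\|\nabla\varphi\|\le1+5\theta^2$ and $\|\nabla^2\varphi\|\le K^C/r_M$ everywhere.*

(ii) *The function $\varphi^{[j]}$ depends only on $\omega_j,\dots,\omega_M$.*

(iii) *If $x$ is a random point of $R\mathbb B$ independent of $(\omega_1,\dots,\omega_j)$, then with probability at least $1-Mp$ we have $\varphi=\varphi^{[j]}$ near $x$ and $|\varphi(x)|\le r_j$.*

**Proof.** *Construction.* Let $I_k$ consist of the first $d$ coordinates for even $k$ and the last $d$ coordinates for odd $k$. Let the phases $\omega_{ki}$, $i\in I_k$, be independent and uniform on $[0,2\pi]$. Put $g_{-1}:=0$, $g_0(x):=x_1$, and

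$$g_k(x):=\frac{\sqrt2\,r_{k-1}}d\sum_{i\in I_k}\sin\Big(\frac{\sqrt d\,x_i}{r_{k-1}}+\omega_{ki}\Big),\qquad k=1,\dots,M.$$

Then $\nabla g_{k-1}\perp\nabla g_k$ and $\|\nabla g_k\|^2=1+q_k$, where $q_0=0$ and

$$q_k(x)=\frac1d\sum_{i\in I_k}\cos\Big(\frac{2\sqrt d\,x_i}{r_{k-1}}+2\omega_{ki}\Big).$$

Direct differentiation gives

$$\|\nabla g_k\|\le\sqrt2,\qquad\|\nabla^2g_k\|\le\frac{\sqrt2}{r_{k-1}},\qquad\|\nabla q_k\|\le\frac2{r_{k-1}},\qquad\|\nabla^2q_k\|\le\frac4{r_{k-1}^2}. \tag{5.1}$$

Fix a smooth $\psi\colon\mathbb R\to[0,2]$ with $\psi=0$ on $[-1/2,1/2]$, $\psi=2$ outside $(-1,1)$, and $|\psi'|\le5$. Define $A_0:=0$ and

$$A_k:=2A_{k-1}+\psi(q_k/\theta^2)+\psi(g_{k-2}/r_{k-1}),\qquad h_k:=r_k\,G\Big(\frac{g_{k-1}}{r_k},\frac{g_k}{r_k},A_k\Big), \tag{5.2}$$

$$\varphi:=g_0+\sum_{k=1}^M(h_k-g_{k-1}). \tag{5.3}$$

By (5.1) and induction on $k$,

$$\|\nabla A_k\|\le\frac{12}{\theta^2r_{k-1}},\qquad\|\nabla^2A_k\|\le\frac C{\theta^4r_{k-1}^2}. \tag{5.4}$$

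To define $\varphi^{[j]}$, run (5.2) for $k>j$ with $A_j$ and $g_{j-1}$ replaced by zero. With the resulting functions $h_k^{[j]}$, put

$$\varphi^{[j]}:=g_j+\sum_{k>j}\big(h_k^{[j]}-g_{k-1}\big).$$

Then (ii) holds.

*Proof of* (i). Call the level $k$ *active* at $x$ if $A_k(x)<2$ and $|g_{k-1}(x)|<Kr_k$. If $k$ is not active, then $h_k-g_{k-1}$ vanishes at $x$ with all its derivatives. Indeed, $G-a$ vanishes on $\{|a|\ge K\}\cup\{A\ge2\}$, and this set is the closure of its interior.

If $k\ge2$ is active, then by (5.2) we have at $x$

$$A_{k-1}<1,\qquad|g_{k-2}|<r_{k-1},\qquad|g_{k-1}|<Kr_k<r_{k-1}.$$

So the level $k-1$ is active too, and $h_{k-1}=g_{k-1}$ near $x$ by Lemma 4.1(i). The sum (5.3) therefore telescopes. At $x$, the function $\varphi$ has the same derivatives as $h_k$, where $k$ is the largest active level. If no level is active, it has the same derivatives as $g_0$, and (i) is clear.

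At an active level $k$, (5.2) also gives $|q_k(x)|<\theta^2$ and $|q_{k-1}(x)|<\theta^2$. In the formula

$$\nabla h_k=\partial_aG\,\nabla g_{k-1}+\partial_bG\,\nabla g_k+r_k\,\partial_AG\,\nabla A_k$$

the first two terms are orthogonal. Their sum thus has norm between $(1-\theta^2)^{3/2}$ and $(1+3\theta^2)(1+\theta^2)^{1/2}$. By (5.4), the third term has norm at most $12/(\theta^2K)\le\theta^2$. This proves the gradient bounds. The Hessian bound follows from the chain rule, Lemma 4.1(iii), (5.1) and (5.4).

*Proof of* (iii). For fixed $x$ and $k\ge1$, (P1) shows that

$$|g_k(x)|<r_{k+1}/2\quad\text{and}\quad|q_k(x)|<\theta^2/2 \tag{5.5}$$

hold with probability at least $1-p$. For $k=0$ they hold throughout $R\mathbb B$. Hence (5.5) holds for all $k\le j$ with probability at least $1-Mp$.

In that case, near $x$ we have $A_k=0$ and $h_k=g_k$ for $1\le k\le j$, and also $\psi(g_{j-1}/r_j)=0$. Thus $\varphi=\varphi^{[j]}$ near $x$. Since $|G-a|\le2K$ everywhere,

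$$|\varphi(x)|\le|g_j(x)|+2K\sum_{k>j}r_k\le5Kr_{j+1}\le r_j.$$

This completes the proof. △

Only one level determines the gradient at each point, so the gradient bounds do not depend on $M$. We may therefore use exponentially many levels.

**Theorem 5.2 (randomized lower bound).** *If $\varepsilon\le\rho/4$ and $N\ge2$, then*
$$T_{\rm rand}\ge\tfrac14\exp\big(Ne^{-C\sqrt{\rho/\varepsilon}}\big)-C\log(2R/\rho).$$
*This holds already for the $C^\infty$ mappings in $\mathcal F(n,m,\varepsilon)$.*

**Proof.** Put

$$d:=\lfloor N/2\rfloor,\qquad M:=\Big\lfloor\tfrac14\exp\big(d/(32\Lambda^4)\big)\Big\rfloor,\qquad J:=\lceil\log(32R/\rho^2)\rceil,\qquad T:=M-J.$$

By (4.1), it suffices to show $T_{\rm rand}>T-2$, and we may assume $T\ge2$. Take $\varphi$ from Proposition 5.1, with one unused coordinate if $N$ is odd. It is admissible.

Fix the random seed of a search of length $T$. Consider the simulated run in which the $t$th query is answered by the germ of $\varphi^{[M+1-t]}$. In this run, $x_t$ depends only on the $\omega_k$ with $k>M+1-t$. By Proposition 5.1(iii), with probability at least $1-M^2p\ge3/4$ we have, for all $t\le T$,

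$$\varphi=\varphi^{[M+1-t]}\ \text{ near }x_t,\qquad|\varphi(x_t)|\le r_{J+1}=4R\Lambda^{-J}\le\rho^2/8.$$

On this event, induction on $t$ shows that the true run coincides with the simulated one. So (4.2) holds. Averaging over the seed gives a realization of $\varphi$ on which the algorithm fails with probability at least $3/4$. △

The second derivatives in this example can be doubly exponential in $n$. This leaves room for an algorithm whose cost is polynomial in $n$ and in the logarithm of a Lipschitz constant of $\nabla f$. The next result excludes that as well. Its reuse of coordinates follows the pattern of Bennett's reversible simulation [3].

**Theorem 5.3 (lower bound with controlled second derivatives).** *Let $\varepsilon\le\rho/4$ and $N\ge2$. On the class of $C^\infty$ mappings $f\in\mathcal F(n,m,\varepsilon)$ with $\|\nabla^2f\|\le e^N/\rho^2$, the randomized complexity of (1.4) is at least*
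$$\tfrac12\exp\big(\sqrt N\,e^{-C\sqrt{\rho/\varepsilon}}\big)-C\log(2R/\rho).$$

**Proof.** Put $h:=\lfloor\sqrt N/(C_1\Lambda^2)\rfloor$, where $C_1$ is a large absolute constant. It suffices to prove the lower bound $2^h-C\log(2R/\rho)$. We may thus assume $h\ge1$ and $2^h\ge\log(2R/\rho)$.

*Construction.* Let $\widetilde G$ be the gate of Lemma 4.1 with parameter $\theta/\sqrt h$, and let $\widetilde K:=e^{3\sqrt h/\theta}$. Define $s_0,\dots,s_h$ by

$$s_i=2\widetilde Ks_{i-1},\qquad\widetilde Ks_h=\rho^2/8.$$

Let $M$ be the least integer with $r_M<s_0$. Then

$$r_M\ge s_0/\Lambda,\qquad M\le C\big(h^{3/2}+\log(2R/\rho)\big)\le C2^h.$$

Choose disjoint blocks $V_0,\dots,V_h$ of $2d$ coordinates each, where $d:=\lfloor N/(2h+2)\rfloor\ge N/(8h)$. For $j=1,\dots,2^h$, let $\varphi_j$ be independent copies of the function in Proposition 5.1. Let $\varphi_j$ act on the block $V_i$ for which $2^i$ is the largest power of two dividing $j$.

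Place $\varphi_1,\dots,\varphi_{2^h}$ from left to right at the leaves of a complete binary tree. To a node of height $i\ge1$ with left child $F'$ and right child $F''$, assign

$$F:=s_i\,\widetilde G(F''/s_i,F'/s_i,0).$$

Let $\varphi$ be the function at the root. We use the following observation.

$(*)$ *If a node $F$ of height $i$ satisfies $|F(x)|>\widetilde Ks_i$, then $F$ coincides near $x$ with its last leaf.*

This is trivial for leaves. For $i\ge1$, Lemma 4.1(ii) and (iii) give $F=F''$ near $x$, and induction applies.

*Admissibility.* Consider a node of height $i$. If $|F'(x)|<s_i$ and $|F''(x)|<s_i$, then $F=F'$ near $x$. Otherwise, by $(*)$, one of the children coincides near $x$ with its last leaf.

The last leaf of $F'$ uses $V_{i-1}$, and the last leaf of $F''$ uses a block of larger index. All other leaves below $F$ use blocks of smaller index. So in the second case $\nabla F'(x)\perp\nabla F''(x)$. Induction on the height gives

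$$(1-\theta^2/h)^h(1-3\theta^2)\le\|\nabla\varphi\|\le(1+3\theta^2/h)^h(1+5\theta^2).$$

Hence $\varphi$ is admissible.

*Second derivatives.* Let $D_i$ be the supremum of the Hessian norms at height $i$. Then $D_0\le\widetilde K^C/s_0$ and $D_i\le2D_{i-1}+\widetilde K^C/s_i$. Therefore

$$D_h\le\rho^{-2}\widetilde K^{Ch}\le\rho^{-2}\exp(Ch^2/\theta)\le\rho^{-2}\exp(CN/C_1^2).$$

For large $C_1$, the mapping of Lemma 4.2 satisfies $\|\nabla^2f\|\le e^N/\rho^2$.

*Hardness.* Let $\Phi_t$ be obtained from $\varphi$ as follows: every node whose right child has only leaves of index greater than $t$ is replaced by its left child. Then $\Phi_t$ depends only on $\varphi_1,\dots,\varphi_t$.

Suppose that $|\varphi_j(x)|<s_0$ for all $j\ge t$. By $(*)$, every node of height $i$ whose last leaf has index at least $t$ has modulus at most $\widetilde Ks_i$ at $x$. This applies to the root and to both children of every replaced node. By Lemma 4.1(i),

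$$\varphi=\Phi_t\ \text{ near }x,\qquad|\varphi(x)|\le\rho^2/8. \tag{5.6}$$

Simulate a search of length $2^h$, answering the $t$th query by the germ of $\Phi_t$. Then $x_t$ is independent of the leaves of index at least $t$. By Proposition 5.1(iii) with $j=M$, the probability that (5.6) fails at $x=x_t$ for some $t$ is at most

$$4^hMp\le C8^h\exp(-C_1^2h/128)\le1/4$$

when $C_1$ is large. We conclude as in Theorem 5.2. △

## 6 Attainable regularity constants and variational systems

**Theorem 6.1 (complexity of constructive metric regularity).** *There are absolute constants $c,C>0$ such that (1.5) and (1.6) hold whenever $1\le m\le n/2$, $R>1$ and $0<\varepsilon\le c\rho$. The upper estimates use only values and Jacobians. The lower estimates hold for $C^\infty$ mappings and arbitrary local queries in $R\mathbb B$.*

**Proof.** Combine Theorems 3.4, 4.3 and 5.2, using $N\ge n/2$. For $n<4$ the lower estimates are trivial with suitable constants. △

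**Corollary 6.2 (threshold and best attainable constant).** *There are absolute constants $c,C>0$ such that the following hold for $m\le n/2$ and all large $n$:*

(i) *For fixed $\varepsilon>0$ and $R>1$, both $T_{\rm rand}$ and $T_{\rm det}$ are $e^{\Theta(n)}$, with constants depending on $\varepsilon$ and $R$.*

(ii) *If $\varepsilon\le c/\log^2n$ and $R=2$, then $T_{\rm rand}\le C$. If $\varepsilon\ge C/\log^2n$ and $2\le R\le e^n$, then $T_{\rm rand}\ge e^{\sqrt n}$.*

(iii) *Let $1/n\le\varepsilon\le c/\log^2n$. Then $T_{\rm rand}\le Cn^2$ for $R=1+C\varepsilon\log^2n$, whereas $T_{\rm rand}\ge e^{\sqrt n}$ for $R=1+c\varepsilon\log^2n$.*

*The lower bounds in* (ii) *and* (iii) *hold, with $\exp(n^{1/4})$ in place of $e^{\sqrt n}$, for smooth mappings with $\|\nabla^2f\|\le e^n/\rho^2$.*

**Proof.** The class $\mathcal F(n,m,\varepsilon)$ grows with $\varepsilon$, so we may decrease $\varepsilon$ when proving lower bounds. The lower bound in (i) then follows from (1.5).

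For the upper bound in (i), Lemma 2.1 gives a point of norm at most $1/2+\rho/4$ with residual $1/2-\rho/4$. It is therefore enough to search a $\rho/(4L)$-net of the ball of radius $1/2+\rho/4$.

The upper bounds in (ii) and (iii) follow from (1.5), because $ne^{-c\sqrt{\rho/\varepsilon}}\le1$ when $\rho/\varepsilon$ is at least a large multiple of $\log^2n$. When $\rho/\varepsilon$ is a small multiple of $\log^2n$, we have $e^{-C\sqrt{\rho/\varepsilon}}\ge n^{-1/8}$. The lower bounds then follow from Theorems 5.2 and 5.3. △

We return to the variational system (1.2) and its solution map $S(x):=\{y\mid0\in f(x,y)+Q(y)\}$. Under global bounds on the partial moduli of the base, the distance estimate behind [1, Theorem 3.5] becomes constructive.

**Corollary 6.3 (constructive regularity of variational systems).** *Let $f\colon\mathbb R^n\times Y\to\mathbb R^m$ and $Q\colon Y\rightrightarrows\mathbb R^m$, and let $x_0$, $y$ and $z\in Q(y)$ be given. Suppose that $f(\cdot,y)$ has everywhere regularity modulus at most $\kappa$ and Lipschitz modulus at most $(1+\varepsilon)/\kappa$. Let $R>1$ and $\varepsilon\le c\rho$. Then one can compute points $x_j$ converging to some $x\in S^{-1}(y)$ with*
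$$\|x_j-x\|\le2^{-j}R\kappa\,\|f(x_0,y)+z\|,\qquad j\ge0.$$
*Each point costs at most the upper bound in (1.6) deterministically, or the upper bound in (1.5) in expectation.*

**Proof.** Put $t_j:=\|f(x_j,y)+z\|$. If $t_j=0$, keep the sequence constant. Otherwise the mapping

$$v\mapsto\big(f(x_j+\kappa t_jv,y)+z\big)/t_j$$

belongs to $\mathcal F(n,m,\varepsilon)$. Theorem 3.4 produces $x_{j+1}$ with $t_{j+1}\le t_j/2$ and $\|x_{j+1}-x_j\|\le R\kappa t_j/2$. Summing these estimates gives the assertion. △

**Remark 6.4 (what remains open).** Our lower bounds are governed by $N=n-m$ and give nothing for square systems, in particular for strongly regular ones. The upper bounds do apply to them. We have also located the threshold in Corollary 6.2 only up to an absolute factor, and we do not determine the optimal constants in (1.5).
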